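# A short proof that a one-parametric class of SOC merit functions has a Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pan proved that the second-order cone merit functions $\psi_\tau$, $0<\tau<4$, have globally Lipschitz gradients, with constant $O(1+\tau^{-1})$. We give a short, self-contained proof. A linear substitution reduces the whole family to one positively homogeneous function. Near each non-zero point, this function is built from smooth maps and the map $p\mapsto\|p\|p$, and homogeneity turns this local fact into a global bound. The proof needs no smoothing, gradient formula or matrix estimate. It gives the stronger bound $C\tau^{-1/2}$, with $C$ independent of $\tau$ and of the dimension, and this order is optimal as $\tau\to0$.

**Keywords:** second-order cone; merit function; positive homogeneity; Lipschitz continuity

**AMS Subject Classifications:** 26B05; 26B35; 90C33

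## 1. Introduction

A merit function converts a complementarity problem into an unconstrained minimization problem. Convergence results for gradient-type methods usually assume that the objective has a Lipschitz gradient, so one wants merit functions with this property. For the non-negative orthant, the standard example is the square of the Fischer–Burmeister (FB) function $\sqrt{a^2+b^2}-a-b$ [5]. Tseng [11] extended it to the semidefinite cone. Starting from his gradient formula, Sim, Sun and Ralph [10] showed that the gradient is Lipschitz in that setting.

Our subject is the *second-order cone* (SOC)
$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\},$$
with the Jordan product
$$x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2).$$
This product is bilinear and commutative, and its identity is $e=(1,0)$. Every square $x^2:=x\circ x$ lies in $\mathcal K^n$, and every $w\in\mathcal K^n$ has exactly one square root $w^{1/2}$ in $\mathcal K^n$ [6]. For $\tau\in(0,4)$ and $x,y\in\mathbb R^n$, let
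$$\psi_\tau(x,y):=\frac12\left\|\left[(x-y)^2+\tau(x\circ y)\right]^{1/2}-(x+y)\right\|^2. \tag{1}$$
This function vanishes precisely when $x$ and $y$ are orthogonal elements of $\mathcal K^n$. The family was introduced for the orthant by Kanzow and Kleinmichel [7] and was carried over to the SOC in [1].

The choice $\tau=2$ gives the FB merit function. Chen and Tseng [4] proved that it is continuously differentiable, and Chen, Sun and Sun [3] proved that its gradient is globally Lipschitz. For general $\tau\in(0,4)$, Chen and Pan [2, Theorem 3.1 and Corollary 3.1] showed that the gradients of
$$F_\tau(x,y):=\left\langle x+y,\ \left[(x-y)^2+\tau(x\circ y)\right]^{1/2}\right\rangle \tag{2}$$
and of $\psi_\tau$ are globally Lipschitz with constant $O(1+\tau^{-1})$. Lipschitz continuity of the gradient on arbitrary symmetric cones is due to Kong, Tunçel and Xiu [8] for $\tau=2$, and to Pan and Chen [9] for the whole family.

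The proof in [2] first computes $\nabla F_\tau$ in three cases. It then introduces a smoothed gradient, checks its convergence in each case, and bounds its Jacobian uniformly by estimating inverses of Jordan multiplication matrices.

The purpose of this article is to prove the theorem without any of these steps. We use one identity (Lemma 3.1), which shows that the non-smoothness at the boundary of the cone enters only through the map $p\mapsto\|p\|p$. The rest is an elementary fact about homogeneous functions (Lemma 2.1), applied twice. Differentiability comes out of the same argument, and the constant improves to $C\tau^{-1/2}$ with $C$ independent of $n$ and $\tau$. As in [2], we do not compute a value of $C$. The identity is specific to the SOC, so we do not recover the results of [8–10] for other cones.

Two of our steps have close antecedents. Formula (7) below is the equality behind an inequality of Chen and Tseng [4], whose version for general $\tau$ is [2, Lemma 2.1]. The radicand in (1) is already written as a sum of two squares in [2, equation (14)]; we choose the squares differently, so that one is a multiple of $(x+y)^2$. Lemma 2.1 is folklore. To our knowledge, the representation in Lemma 3.1 and the resulting proof are new.

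All norms of vectors are Euclidean, and *smooth* means $C^\infty$. A map on an open set is $LC^1$ if it is differentiable and its derivative is locally Lipschitz. Smooth maps are $LC^1$. By the product and chain rules, sums, inner products and compositions of $LC^1$ maps are $LC^1$.

## 2. Preliminaries

We need two standard expressions for the square root (see [6]). Each can be checked by observing that the right-hand side lies in $\mathcal K^n$ and squares to $w$.

**Property 2.1.** *Let $w=(w_1,w_2)\in\mathcal K^n$.*

(a) *If $w_2\ne0$ and $\omega:=w_2/\|w_2\|$, then*
$$w^{1/2}=\tfrac12\sqrt{w_1+\|w_2\|}\,(1,\omega)+\tfrac12\sqrt{w_1-\|w_2\|}\,(1,-\omega).$$

(b) *If $w_1>\|w_2\|$, then*
$$w^{1/2}=\left(s,\frac{w_2}{2s}\right),\qquad s:=\sqrt{\tfrac12\left(w_1+\sqrt{w_1^2-\|w_2\|^2}\right)}.$$
*In particular, the square root is smooth on $\operatorname{int}(\mathcal K^n)$.*

The next lemma passes from local to global Lipschitz continuity.

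**Lemma 2.1.** *Let $h:\mathbb R^m\to\mathbb R$ satisfy $h(tp)=t^2h(p)$ for all $t\ge0$ and all $p$. If $h$ is $LC^1$ on $\mathbb R^m\setminus\{0\}$, then $h$ is differentiable on $\mathbb R^m$ and $\nabla h$ is globally Lipschitz.*

*Proof.* Since $h$ is bounded on the unit sphere $S$, we have $|h(p)|=O(\|p\|^2)$. Hence $h$ is differentiable at $0$ with $\nabla h(0)=0$. Differentiating the homogeneity relation gives $\nabla h(tp)=t\nabla h(p)$ for $t\ge0$.

A locally Lipschitz map is bounded and Lipschitz on every compact set. Let $M$ be both a bound and a Lipschitz constant for $\nabla h$ on $S$. Write two arbitrary points as $p=ru$ and $q=sv$, with $u,v\in S$ and, say, $r\ge s\ge0$. Since $\|p-q\|^2=(r-s)^2+rs\|u-v\|^2$, both $r-s$ and $s\|u-v\|$ are at most $\|p-q\|$. Therefore
$$\|\nabla h(p)-\nabla h(q)\|=\big\|(r-s)\nabla h(u)+s\big(\nabla h(u)-\nabla h(v)\big)\big\|\le 2M\|p-q\|.\qquad\square$$

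Each function $p\mapsto\|p\|p_j$ is smooth away from the origin and satisfies the homogeneity relation. Lemma 2.1 therefore shows that
$$N(p):=\|p\|\,p\quad\text{is } LC^1\text{ on all of }\mathbb R^m. \tag{3}$$

## 3. Main results

We first remove the parameter. For $\tau\in(0,4)$, define the linear map
$$T(x,y):=(a,b):=\left(\frac{\sqrt\tau}{2}(x+y),\ \frac{\sqrt{4-\tau}}{2}(x-y)\right).$$
Then $a^2+b^2=\frac\tau4(x+y)^2+\left(1-\frac\tau4\right)(x-y)^2=(x-y)^2+\tau(x\circ y)$, and so
$$F_\tau(x,y)=\frac{2}{\sqrt\tau}\,f(T(x,y)),\qquad\text{where } f(a,b):=\left\langle a,(a^2+b^2)^{1/2}\right\rangle. \tag{4}$$
It remains to study the single function $f$. For $a,b\in\mathbb R^n$ we write
$$w=(w_1,w_2):=a^2+b^2=\left(\|a\|^2+\|b\|^2,\ 2(a_1a_2+b_1b_2)\right). \tag{5}$$

**Lemma 3.1.** *Suppose that $w_2\ne0$, and put*
$$\omega:=\frac{w_2}{\|w_2\|},\qquad R_\pm:=(a_1\omega\pm a_2,\ b_1\omega\pm b_2)\in\mathbb R^{n-1}\times\mathbb R^{n-1}.$$
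*Then*
$$f(a,b)=\tfrac12\big\langle N(R_+)+N(R_-),\ (\omega,0)\big\rangle. \tag{6}$$

*Proof.* Since $\|\omega\|=1$, we have $\langle a,(1,\pm\omega)\rangle=a_1\pm\langle a_2,\omega\rangle=\langle R_\pm,(\omega,0)\rangle$. Also, by (5),
$$\|R_\pm\|^2=\|a\|^2+\|b\|^2\pm2\langle a_1a_2+b_1b_2,\omega\rangle=w_1\pm\|w_2\|. \tag{7}$$
Thus Property 2.1(a) reads $w^{1/2}=\frac12\|R_+\|(1,\omega)+\frac12\|R_-\|(1,-\omega)$. Taking the inner product with $a$ gives (6). $\square$

**Lemma 3.2.** *The function $f$ is differentiable on $\mathbb R^n\times\mathbb R^n$, and $\nabla f$ is globally Lipschitz with a constant $L$ independent of $n$.*

*Proof.* Consider a point $(a,b)\ne(0,0)$.

- If $w_2\ne0$, then $\omega$ and $R_\pm$ are smooth near this point. Hence $f$ is $LC^1$ near it, by (3) and (6).
- If $w_2=0$, as is always the case for $n=1$, then $w_1>0=\|w_2\|$. Hence $f$ is smooth near the point, by Property 2.1(b).

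Since $f(ta,tb)=t^2f(a,b)$ for $t\ge0$, Lemma 2.1 shows that $f$ is differentiable everywhere and that $\nabla f$ has a global Lipschitz constant $L_n$.

To remove the dependence on $n$, take any $p,q,d\in\mathbb R^n\times\mathbb R^n$. Their six $\mathbb R^{n-1}$-components span a subspace $E$ with $\dim E\le6$, and $p,q,d\in(\mathbb R\times E)^2$. In an orthonormal basis of $E$, the restriction of $f$ to $(\mathbb R\times E)^2$ is the function $f$ for the cone $\mathcal K^{1+\dim E}$. The derivatives at $p$ and $q$ in the direction $d$ depend only on this restriction, so
$$\langle\nabla f(p)-\nabla f(q),d\rangle\le L\|p-q\|\,\|d\|,\qquad L:=\max\{L_1,\dots,L_7\}.$$
As $d$ is arbitrary, $L$ is a Lipschitz constant for $\nabla f$. $\square$

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $n\ge1$ and $\tau\in(0,4)$, the function $F_\tau$ in (2) is differentiable on $\mathbb R^n\times\mathbb R^n$, and*
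$$\|\nabla F_\tau(x,y)-\nabla F_\tau(x',y')\|\le\frac{C}{\sqrt\tau}\,\|(x,y)-(x',y')\| \tag{8}$$
*for all $x,y,x',y'\in\mathbb R^n$. In particular, $\nabla_xF_\tau$ and $\nabla_yF_\tau$ are globally Lipschitz with constant $C(1+\tau^{-1})$.*

*Proof.* By (4) and Lemma 3.2, $F_\tau$ is differentiable and its gradient is Lipschitz with constant $2\tau^{-1/2}\|T\|^2L$, where $\|T\|$ is the operator norm. Moreover,
$$\|T(x,y)\|^2\le\|x+y\|^2+\|x-y\|^2=2\|(x,y)\|^2,$$
so (8) holds with $C=4L$. The last assertion follows from $\tau^{-1/2}\le1+\tau^{-1}$. $\square$

**Corollary 3.1.** *For every $n\ge1$ and $\tau\in(0,4)$, the merit function $\psi_\tau$ in (1) is differentiable, and $\nabla\psi_\tau$ is globally Lipschitz with constant $(C+8)\tau^{-1/2}=O(1+\tau^{-1})$.*

*Proof.* For any $z\in\mathbb R^n$, the first component of $z^2$ is $\|z\|^2$. Expanding (1) therefore gives
$$\psi_\tau(x,y)=\|x\|^2+\|y\|^2+\frac\tau2\langle x,y\rangle-F_\tau(x,y). \tag{9}$$
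The gradient of the quadratic part has Lipschitz constant $2+\tau/2<8\tau^{-1/2}$, and Theorem 3.1 covers the last term. $\square$

**Remark 3.1.** The order $\tau^{-1/2}$ is optimal as $\tau\to0$, in every dimension. On the line $(x,y)=(e,e)+t(e,-e)$, formulas (2) and (9) give
$$F_\tau=2\sqrt{\tau+(4-\tau)t^2},\qquad \psi_\tau=2+\frac\tau2+\frac{4-\tau}{2}\,t^2-F_\tau.$$
The second derivatives at $t=0$ are $2(4-\tau)\tau^{-1/2}$ and $(4-\tau)(1-2\tau^{-1/2})$. Since $\|(e,-e)\|^2=2$, any Lipschitz constants for $\nabla F_\tau$ and $\nabla\psi_\tau$ are at least
$$\frac{4-\tau}{\sqrt\tau}\qquad\text{and}\qquad(4-\tau)\left(\frac1{\sqrt\tau}-\frac12\right),$$
respectively.
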